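# When Can Optimal Transport Replace Paired Data in Image Restoration?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models guided by optimal transport (OT) restore images without paired data by sampling from an optimal plan between the degraded and clean distributions. Existing guarantees show that such a model reproduces the plan. They do not show that the plan returns the image that was degraded, or which cost to use. We answer both questions for pixelwise degradations with Lipschitz log-likelihood and additive Lipschitz costs, with no assumption on the image distribution. The benchmark is an ideal paired model that observes a fraction λ of the degraded pixels. OT matches its error up to a constant for some λ > 0, for all image distributions and resolutions, if and only if the expected cost of a single pixel is strongly cyclically monotone. The fraction λ can approach one if and only if the cost is, in addition, equivalent to the negative log-likelihood. The guarantee extends to inexact plans and finite datasets. For noisy super-resolution, no cost in the class has such a guarantee. For the squared cost and general additive noise, the necessary and sufficient condition is dimension-free convex concentration.

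## 1 Introduction

A conditional diffusion model is usually trained for restoration on pairs of degraded and clean images. For settings without pairs, Gu, Yang, Sun and Xu [1] proposed OTCS, which trains on pairs drawn from a regularized OT plan. Related methods appear in [2, 3, 4]. In the experiments of [1], the unpaired model comes close to an oracle trained on true pairs. The analysis in [1] bounds the distance from the model to the plan, and the choice of cost is listed as a limitation.

This paper studies when the plan itself is a good restoration rule. There are two difficulties. First, OT fits the noise: it may select a wrong image because that image correlates with the noise, and the number of candidates grows exponentially with the resolution. Second, the cost is usually chosen without knowing the degradation, so the plan has no Bayesian interpretation.

We handle the first difficulty by passing the output of OT through the paired oracle. The resulting image is close to the output but carries little information about the noise. From it we build a competing plan, and optimality then bounds the restoration error.

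For the second, we show that one feature of the cost decides whether a guarantee exists: its expectation on a single pixel. When the condition on this expectation fails, we construct image distributions on which OT is arbitrarily worse than the oracle. Together these results classify the costs (Theorem 1).

## 2 Background

### 2.1 Restoration by Optimal Transport

A clean pixel takes values in a compact set $\mathcal Y\subset\mathbb R^d$ of diameter $\delta$. It may be a grey level, a colour or a patch. The clean image $Y\in\mathcal Y^n$ has an **arbitrary** law $q$. Given $Y$, the degraded pixels $X_i$ are independent, with values in a Polish space and positive densities $k(\cdot|Y_i)$ with respect to a fixed measure $dx$. We write $K_y$ for the law of the degraded version of a pixel or image $y$, and $p$ for the law of $X$. The cost between images is $c(x,y)=\sum_i c(x_i,y_i)$.

Except in Theorems 2 and 4, which have their own hypotheses, we assume:

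1. $|\log k(x|y)-\log k(x|y')|\le L|y-y'|$ for all $x,y,y'$.
2. The pixel cost is bounded and measurable, and $|c(x,y)-c(x,y')|\le\Lambda|y-y'|$.
3. There are $a,b$ with $K_a\ne K_b$, and there are $a',b'$ for which $c(\cdot,b')-c(\cdot,a')$ is not a.e. constant.

Assumption 1 holds for every sensor with finitely many outputs whose probabilities are positive and Lipschitz in $y$. The noise may be biased, non-additive and signal-dependent. Assumption 3 excludes only useless observations and costs for which all plans are optimal.

Given an optimal plan $\pi$ between $p$ and $q$, OT restoration draws $\hat Y\sim\pi(\cdot|X)$. Its risk is $R=\mathbb E|\hat Y-Y|^2$.

### 2.2 The Paired Oracle

A perfectly trained paired model samples from the posterior. Let $U$ reveal each degraded pixel independently with probability $\lambda$. Let $O_\lambda(q)$ be the squared-error risk of sampling from the posterior of $Y$ given $U$. Then

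$$O_\lambda(q)=2\,\mathbb E|Y-\mathbb E[Y|U]|^2 ,$$

which is twice the smallest risk of any method that observes $U$.

Call $\lambda\in(0,1)$ *attainable* if there is a constant $A$ such that

$$R\le A\,O_\lambda(q)\quad\text{for every } n,\text{ every } q\text{ and every optimal plan.}\tag{1}$$

The *efficiency* $\operatorname{eff}(k,c)$ is the supremum of the attainable $\lambda$, or zero if there is none.

## 3 Classification of the Transport Costs

### 3.1 Motivation

Define the expected cost $\bar c(y,y')=\mathbb E_{X\sim K_y}c(X,y')$. Since OT preserves the clean distribution, its errors must circulate: mass that leaves one clean value is replaced by mass from another. This suggests asking that every cycle of errors be expensive. We call $\bar c$ *strongly cyclically monotone* if there is $\alpha>0$ such that, for all pixel values $y_1,\dots,y_N$ with $y_{N+1}=y_1$,

$$\sum_j\big[\bar c(y_j,y_{j+1})-\bar c(y_j,y_j)\big]\ge\alpha\sum_j|y_{j+1}-y_j|^2.\tag{2}$$

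### 3.2 Main Theorem

**Theorem 1.**

*(a) $\operatorname{eff}(k,c)>0$ if and only if $\bar c$ is strongly cyclically monotone.*

*(b) $\operatorname{eff}(k,c)=1$ if and only if $\bar c$ is strongly cyclically monotone and, for some $\theta>0$ and functions $f,h$,*

$$c(x,y)=-\theta\log k(x|y)+f(x)+h(y)\quad\text{for a.e. }x\text{ and all }y.\tag{3}$$

*In that case $R\le C\,O_\lambda(q)/(1-\lambda)$ for all $\lambda<1$, where $C$ depends only on the pixel model.*

The proof is in Appendices B.1, B.3 and B.5.

**The squared cost.** Take bounded observations and $c(x,y)=|x-y|^2$. Let $m(y)=\mathbb E[X_i|Y_i=y]$ be the mean response. Condition (2) says that $m-\alpha\,\mathrm{id}$ is cyclically monotone. By Rockafellar's theorem [5], this means that $m$ is a subgradient of a strongly convex function. There are three consequences.

- For grey levels, OT has positive efficiency exactly when $m$ is increasing with slope bounded away from zero. This covers Gaussian noise and Poisson noise with dark current, after clipping and quantization. The method need not know which one is present.
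- For a linear colour response $m(y)=My$ on a cube, OT has positive efficiency exactly when $M$ is symmetric and positive definite.
- Efficiency one requires $k(x|y)\propto k_0(x)e^{t\langle x,y\rangle}$ for some $t>0$. Thus a one-bit sensor with $\mathbb P(X_i=1|y)=y$ on $[0.1,0.9]$ has efficiency strictly between zero and one.

### 3.3 Inexact Plans and Finite Datasets

The sufficiency in part (a) holds more generally. Let images lie in a compact set with a Euclidean seminorm $\|\cdot\|$, and use this seminorm to define $R$, $O_\lambda$ and $W_2$. Suppose:

- **(H1)** Each $K_y$ is a product measure, and $\log\int\frac{dK_y}{dK_{y'}}dK_y\le L^2\|y-y'\|^2$.
- **(H2)** The cost $c(x,y)=\sum_ic_i(x_i,y)$ is bounded, and $|c_i(x_i,y)-c_i(x_i,y')|\le d_i(y,y')$ with $\sum_id_i(y,y')^2\le\Lambda^2\|y-y'\|^2$.
- **(H3)** $\mathbb E[\bar c(Y,Y')-\bar c(Y,Y)]\ge\alpha\,\mathbb E\|Y-Y'\|^2$ whenever $Y$ and $Y'$ have the same law, where $\alpha>0$.

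These follow from Assumptions 1–2 and (2), as shown in Appendix A. They also allow a symmetric positive definite blur followed by unbiased bounded noise satisfying Assumption 1, with the squared cost.

**Theorem 2.** *Assume (H1)–(H3), and put $\kappa=\Lambda L/\alpha$. Let a sampler produce $\hat Y$ from $X$, with output law $\hat q$. Suppose $\mathbb E\,c(X,\hat Y)$ exceeds the OT cost between $p$ and $\hat q$ by at most $\Delta$. Then, for $\lambda\le\min\{1,1/(8\kappa^2)\}$,*

$$\sqrt R\le(3+10\kappa)\Big(\sqrt{O_\lambda(q)}+W_2(q,\hat q)\Big)+\sqrt{2\Delta/\alpha}.$$

The proof is in Appendix B.1. The theorem also controls the training pairs that OT extracts from a dataset.

**Corollary 1.** *Under the same hypotheses, let $(X^j,Y^j)_{j\le N}$ be independent copies of $(X,Y)$. Let $Z^1,\dots,Z^N$ be an independent sample from $q$. Let $P$ be a doubly stochastic matrix, computed from the $X^j$ and $Z^l$, whose average cost exceeds that of the optimal assignment by at most $\Delta$. Then*

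$$\Big(\mathbb E\frac1N\sum_{j,l}P_{jl}\|Y^j-Z^l\|^2\Big)^{1/2}\le(3+10\kappa)\Big(\sqrt{O_\lambda(q)}+w_N\Big)+\sqrt{2\Delta/\alpha},$$

*where $w_N^2$ is the expected squared $W_2$ distance between the empirical laws of the $Y^j$ and the $Z^l$.*

The proof is in Appendix B.2. The term $w_N$ is unavoidable, since it is the error of the best pairing chosen with knowledge of the hidden $Y^j$.

With exact empirical potentials, the resampling-by-compatibility step of [1] draws from such a matrix $P$. For its regularization factor $\epsilon$ one may take $\Delta=\epsilon N$, because the $L_2$ penalty of a permutation equals $N$.

## 4 OT Cannot Replace Pairs in Noisy Super-Resolution

In super-resolution, two different patches can have the same low-resolution version. A paired model may still tell them apart from the rest of the image. OT can lose this ability entirely, even with the likelihood cost.

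**Theorem 3.** *Suppose $K_u=K_v$ for some $u\ne v$. For every cost satisfying Assumptions 2–3, every $\lambda\in(0,1)$ and every $\eta>0$, there are $n$ and $q$ such that every optimal plan satisfies*

$$O_\lambda(q)\le\eta n,\qquad R\ge\big(\tfrac12-\eta\big)|u-v|^2n .$$

The proof is in Appendix B.4. In the construction, the oracle recovers the hidden detail with probability near one, while OT does essentially no better than a coin toss.

The low-resolution content is still restored. Consider block averaging $y\mapsto\bar y$ of grey levels, a bounded sensor whose mean response has slope bounded below by a positive constant, nearest-neighbour upsampling and the squared cost. Up to a function of $y$ alone, the cost depends only on $\bar y$. Theorem 2 therefore applies with $\|y\|=|\bar y|$.

## 5 Dependent and Unbounded Noise

For the squared cost and additive noise, the assumptions on the noise can be replaced by an exact condition. Let $\mu$ be a centred law on $\mathbb R^d$ with finite second moment. Here $d$ may be the dimension of a whole image. Let $X=Y+\xi$ in $\mathbb R^{dn}$, with $\xi\sim\mu^{\otimes n}$ independent of $Y$. Let $O^G_s(q)$ be the risk of posterior sampling given $Y+sZ$, where $Z$ is standard Gaussian.

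**Theorem 4.** *The following are equivalent.*

*(i) There are $s>0$ and $A\ge1$ such that $R\le A\,O_s^G(q)$ for all $n$, all $q$ with finite second moment and all optimal plans.*

*(ii) There are $\sigma,A'$ such that, for all $n$, all convex 1-Lipschitz $f$ and all $t>0$,*

$$\mathbb P\big(f(\xi)>\operatorname{med}f(\xi)+t\big)\le A'e^{-t^2/2\sigma^2}.$$

*Quantitatively, (ii) gives (i) with $s=4\sigma$ and $A=2$, and (i) gives (ii) with $\sigma=180\,s\sqrt A$.*

The proof is in Appendix B.6. Condition (ii) holds for Gaussian noise with any covariance, with $\sigma^2$ its largest eigenvalue. It also holds for independent bounded coordinates [6].

In contrast, take $\xi=\Theta Z$, with one non-constant noise level $\Theta\in[1,2]$ shared by all $d$ coordinates. The central limit theorem for $f=n^{-1/2}\sum_i|x_i|$ forces $\sigma^2\ge\operatorname{Var}(\Theta|Z|)$, which is of order $d$. Pooling images with different noise levels therefore rules out a dimension-free guarantee.

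**Comparison with related work.** The closest work on this question is that of Wang et al. [3]. They derive an equivalence between OT and supervised denoising when the reconstruction is independent of the noise, and they note that this hypothesis is impractical. Our bounds control that dependence.

Likelihood costs are used for unpaired restoration in [4]. Entropic OT at the correct temperature is linked to likelihood inference in [7]. The denoisers of [8, 9] transport the posterior mean, which requires pairs or a known degradation. Liang [10] expands the transport denoiser for scalar Gaussian noise. The papers [11, 12] compare non-Bayesian and Bayesian risks integrated over the noise level.

In information theory, the comparison of channels [13] is a precedent for the one-pixel reduction in Appendix B.3. Mismatched decoding [14] asks whether some code works with a given cost, whereas (1) concerns every distribution. Our proofs use Marton's coupling [15]. The first step of Appendix B.6 adapts Gozlan's argument [16], whose extension to convex concentration is developed in [17].

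## 6 Conclusion

For the pixelwise models considered here, a condition on one pixel decides whether OT can replace paired data for every image distribution. Strong cyclic monotonicity is necessary and sufficient for positive efficiency, and only likelihood costs reach efficiency one. Detail that a noisy degradation hides completely has no such guarantee.

## Limitations

We do not determine the efficiency when it lies strictly between zero and one, and the constants are not optimized. The counterexamples are synthetic. In those for long cycles and for part (b), both risks are small and their ratio is unbounded. Costs in learned feature spaces are not classified. Neither are noiseless degradations, such as the CelebA experiment of [1]. Corollary 1 concerns training pairs and does not address the generalization of a network.

## Appendix A: Additional Details for Sections 2 and 3

**Standard inequalities.** The Gibbs inequality states that $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$. Let $\mu$ be a product measure and $f=\sum_if_i(x_i)$ with $|f_i|\le d_i$. Together with Hoeffding's lemma, the Gibbs inequality gives

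$$|\mathbb E_\nu f-\mathbb E_\mu f|\le\Big(2\,\mathrm{KL}(\nu\|\mu)\sum_id_i^2\Big)^{1/2}.\tag{A-1}$$

For a product measure $\mu$, Marton's inequality [15] provides a coupling of $X\sim\nu$ and $\tilde X\sim\mu$ with

$$\sum_i\mathbb E\big[\mathbb P(\tilde X_i\ne X_i\mid X)^2\big]\le2\,\mathrm{KL}(\nu\|\mu).\tag{A-2}$$

It is obtained by maximally coupling $\nu(dx_i|x_1,\dots,x_{i-1})$ with $\mu_i$ for successive $i$. In particular, it depends measurably on $(\nu,\mu)$.

**Verification of (H1)–(H3).** For one pixel, put $t=L|y-y'|$. The likelihood ratio has mean one and lies in $[e^{-t},e^t]$. Its second moment is therefore at most $2\cosh t-1\le e^{t^2}$. Multiplying over pixels gives (H1). Assumption 2 gives (H2).

For (H3), it suffices to treat one pixel. A finitely supported coupling with equal marginals is a nonnegative combination of directed cycles, so (2) applies. For a general coupling, quantize both variables with the same map and pass to the limit, using the continuity of $\bar c$.

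## Appendix B: Proofs

### B.1 Proof of Theorem 2 and of Sufficiency in Theorem 1(a)

Construct a Markov chain

$$(Y,X)\to\hat Y\to Y^\circ\to U\to\tilde Y$$

as follows. The image $Y^\circ\sim q$ is $W_2$-optimally coupled to $\hat Y$. The observation $U$ is a fresh degradation of $Y^\circ$, with each coordinate revealed with probability $\lambda$. The image $\tilde Y\sim q$ is a posterior sample given $U$. Put

$$r=\sqrt{O_\lambda(q)}+W_2(q,\hat q),\qquad T^2=\mathbb E\|Y-\tilde Y\|^2,\qquad D=\mathbb E[c(X,\tilde Y)-c(X,Y)].$$

Both $\hat Y$ and $Y^\circ$ are within $r$ of $\tilde Y$ in $L^2$. In particular, $\sqrt R\le T+r$.

**Bounding the information.** Let $J_1=I(X;\tilde Y|Y)$. By data processing, Jensen's inequality and (H1),

$$J_1\le I(Y^\circ;U|Y)\le\lambda\,\mathbb E\,\mathrm{KL}(K_{Y^\circ}\|K_Y)\le\lambda L^2(T+r)^2.$$

The middle step uses the partially revealed degradation of $Y$ as a reference law for $U$.

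Let $J_2=\mathbb E\,\mathrm{KL}(\mathrm{Law}(X|\tilde Y)\,\|\,K_{\tilde Y})$. The Gibbs inequality for $\log(dK_y/dK_{y'})$ gives, for every $\nu$,

$$\mathrm{KL}(\nu\|K_{y'})\le2\,\mathrm{KL}(\nu\|K_y)+L^2\|y-y'\|^2.$$

Apply this to $\nu=\mathrm{Law}(X|Y,\tilde Y)$. By convexity of KL,

$$J_2\le2J_1+L^2T^2\le3L^2(T+r)^2.$$

**Bounding $D$ from below.** Condition on $(Y,\tilde Y)$ and apply (A-1) with $\mu=K_Y$ and $f=c(\cdot,\tilde Y)-c(\cdot,Y)$. Cauchy–Schwarz and (H3) give

$$D\ge\alpha T^2-\Lambda T\sqrt{2J_1}\ge\alpha T^2-\tfrac\alpha2T(T+r).\tag{A-3}$$

**Bounding $D$ from above.** Conditionally on $\tilde Y$, use (A-2) to couple $X$ with $\tilde X\sim K_{\tilde Y}$. Draw $\tilde X$ independently of the other variables given $(X,\tilde Y)$. Then $(\tilde X,\tilde Y)$ has the law of $(X,Y)$, and $(\tilde X,\hat Y)$ is a plan between $p$ and $\hat q$. Hence

$$\mathbb E\,c(\tilde X,\tilde Y)=\mathbb E\,c(X,Y),\qquad\mathbb E\,c(X,\hat Y)\le\mathbb E\,c(\tilde X,\hat Y)+\Delta.$$

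It follows that

$$\begin{aligned}D&\le\Delta+\mathbb E\big[c(X,\tilde Y)-c(X,\hat Y)-c(\tilde X,\tilde Y)+c(\tilde X,\hat Y)\big]\\&\le\Delta+2\,\mathbb E\sum_id_i(\tilde Y,\hat Y)\,\mathbb P(\tilde X_i\ne X_i\mid X,\tilde Y)\\&\le\Delta+2\Lambda r\sqrt{2J_2}.\end{aligned}\tag{A-4}$$

**Combining the bounds.** Since $2\sqrt6<5$, inequalities (A-3) and (A-4) give

$$T^2\le(1+10\kappa)rT+10\kappa r^2+2\Delta/\alpha.$$

Thus $\big(T-(2+10\kappa)r\big)(T+r)\le2\Delta/\alpha$, and so $T\le(2+10\kappa)r+\sqrt{2\Delta/\alpha}$. This proves Theorem 2. Taking $\hat q=q$ and $\Delta=0$ proves sufficiency in Theorem 1(a). ∎

### B.2 Proof of Corollary 1

By Birkhoff's theorem, $P$ is the mean of a random permutation matrix. Relabel the $X^j$ uniformly at random before computing this permutation, and undo the relabelling afterwards. By exchangeability, the expected error is unchanged.

Condition on the $Z^l$ and on the empirical law of the $Y^j$. Regard $(Y^1,\dots,Y^N)$ as a single image. It is uniform over its rearrangements, and the output is uniform over the rearrangements of $(Z^1,\dots,Z^N)$. The squared $W_2$ distance between these two laws is at most $N$ times that between the two empirical laws. The cost gap is at most $N\Delta$, and (H1)–(H3) hold with the same constants.

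The conditional oracle risk has expectation at most $N\,O_\lambda(q)$, because side information cannot increase a minimum mean squared error. Apply Theorem 2 conditionally, take $L^2$ norms and divide by $\sqrt N$. ∎

### B.3 Proof of Sufficiency in Theorem 1(b)

Positive scaling and adding functions of one variable do not change the optimal plans. We may therefore take $c(x,y)=-\log[k(x|y)/k(x|a)]$ and $\Lambda=L$. Use the chain of B.1 with $\hat q=q$ and any $\lambda<1$. Put $I_\lambda=I(Y^\circ;U)$. Then

$$I(Y,X;\tilde Y)\le I_\lambda\le I(Y;X).$$

Expanding the logarithm in $J_2$ gives $J_2=D+I(X;\tilde Y)-I(X;Y)\le D$. Inequality (A-4) holds for every $\lambda$, so

$$0\le D\le8L^2O_\lambda(q).\tag{A-5}$$

It remains to show that $D$ is at least a constant times $(1-\lambda)T^2$. Below, $c_1,c_2,\dots$ are positive constants depending only on the pixel model.

**One pixel.** For any cost satisfying Assumption 2, define the two-cycle gap

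$$\gamma(u,v)=\int[c(x,v)-c(x,u)]\,(K_u-K_v)(dx)\le2\Lambda|u-v|\,\mathrm{TV}(K_u,K_v).\tag{A-6}$$

By (2), $\gamma(u,v)\ge2\alpha|u-v|^2$. Hence $\mathrm{TV}(K_u,K_v)\ge c_1|u-v|$.

Fix $y\in\mathcal Y$ and a probability measure $w$ on $\mathcal Y$. For $X\sim K_y$, put

$$\ell(y')=\log\frac{k(X|y')}{k(X|y)},\qquad M_t=\int e^{t\ell}\,dw,\qquad t=\frac{1+\lambda}2.$$

Then $|\ell|\le L\delta$ and $\mathbb EM_1=1$. Also $\mathbb E\,\ell(y')^2\ge c_1^2|y-y'|^2$, since the total variation distance equals $\mathbb E(1-e^{\ell(y')})_+\le\mathbb E|\ell(y')|$.

For $|\log z|\le2L\delta$, Taylor's theorem gives

$$z^t\le1+t(z-1)-c_2(1-t)\log^2z,\qquad\log z\le z-1-c_2\log^2z.$$

Apply the first bound to $z=e^\ell/M_1$ and the second to $z=M_1$:

$$\log M_t\le t\log M_1-c_2(1-t)\int(\ell-\log M_1)^2dw,\qquad\mathbb E\log M_1\le-c_2\,\mathbb E\log^2M_1.$$

We have $1-t=t-\lambda=(1-\lambda)/2$ and $\ell^2\le2(\ell-\log M_1)^2+2\log^2M_1$. Therefore

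$$\mathbb E\log M_t\le\lambda\,\mathbb E\log M_1-c_3(1-\lambda)\int|y-y'|^2w(dy').$$

If $0\le\beta\delta^2\le1$, adding $\beta|y-y'|^2$ to the exponent in $M_t$ increases its logarithm by at most $2e^{2L\delta}\beta\int|y-y'|^2dw$. Thus, for $\beta=c_4(1-\lambda)$,

$$\mathbb E\log\int e^{t\ell(y')+\beta|y-y'|^2}w(dy')\le\lambda\,\mathbb E\log\int e^{\ell}\,dw.\tag{A-7}$$

**All pixels.** Let $\ell_i(y')=\log[k(X_i|y'_i)/k(X_i|Y_i)]$ and $F_i(y')=t\ell_i(y')+\beta|Y_i-y'_i|^2$. Let $B_i$ be independent Bernoulli($\lambda$) variables. Then

$$\mathbb E\log\int e^{\sum_iF_i}\,dq\le\mathbb E\log\int e^{\sum_iB_i\ell_i}\,dq=-I_\lambda.$$

To prove the inequality, replace $F_i$ by $B_i\ell_i$ one index at a time. Condition on $Y$ and on $(X_j,B_j)_{j\ne i}$. The other factors tilt $q$ to a law whose $i$-th marginal $w$ does not depend on $(X_i,B_i)$, so (A-7) applies.

The Gibbs inequality for $\mathrm{Law}(\tilde Y|Y,X)$ against $q$ now yields

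$$-tD+\beta T^2\le I(Y,X;\tilde Y)-I_\lambda\le0.$$

Together with (A-5) and $R\le2T^2+2O_\lambda(q)$, this gives $R\le C\,O_\lambda(q)/(1-\lambda)$. ∎

### B.4 Symmetric Distributions and Proof of Theorem 3

**Lemma 1.** *Let $q$ be uniform on a finite set $\mathcal S$ on which a group of pixel permutations acts transitively. Then every optimal plan almost surely outputs a minimizer of $c(X,\cdot)$ on $\mathcal S$.*

*Proof.* Choose a minimizer uniformly at random. This rule is equivariant, so its output is uniform on $\mathcal S$. It is therefore a plan, and it attains the lower bound $\mathbb E\min_{\mathcal S}c(X,\cdot)$. Every optimal plan must attain the same bound. ∎

Encode the bit 0 by the pixel pair $(a',b')$ and the bit 1 by $(b',a')$. When the true bit is 0, the cost of bit 1 minus the cost of bit 0 is

$$G=g(X_1)-g(X_2),\qquad g=c(\cdot,b')-c(\cdot,a').$$

This variable is bounded by $2\Lambda\delta$ and is not almost surely zero. Swapping $X_1$ and $X_2$ negates $G$ and changes their density by a factor of at most $e^{2L\delta}$. Hence $G$ takes both signs, and with $\tau=\tanh(L\delta)<1$,

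$$|\mathbb P(G>t)-\mathbb P(G<-t)|\le\tau\,\mathbb P(|G|>t)\qquad(t\ge0).$$

Now take a string of $l$ bits, all equal to 0. The least cost of an odd string minus the least cost of an even string is given by the min-sum rule of parity decoding:

$$S=\min_i|G_i|\prod_i\operatorname{sign}G_i .$$

**Lemma 2.** *For each $V>0$ one can choose $l$ and $m$ so that the sum $\Sigma_V$ of $m$ independent copies of $S$ satisfies $\Sigma_V/\sqrt V\Rightarrow\mathcal N(0,1)$ as $V\to\infty$.*

*Proof.* We have $\mathbb P(S>t)-\mathbb P(S<-t)=[\mathbb P(G>t)-\mathbb P(G<-t)]^l$. Integrating gives

$$|\mathbb ES|\le2\Lambda\delta\,[\tau\,\mathbb P(G\ne0)]^l.$$

Choose $t_0>0$ with $\mathbb P(|G|>t_0)>\tau\,\mathbb P(G\ne0)$. Since $\mathbb ES^2\ge t_0^2\,\mathbb P(|G|>t_0)^l$, the ratio $|\mathbb ES|/\mathbb ES^2$ tends to zero as $l\to\infty$.

Choose $l$ to make this ratio at most $1/V$, and take $m=\lceil V/\mathbb ES^2\rceil$. The sum has bounded mean, variance $V+O(1)$ and uniformly bounded summands. The Lindeberg central limit theorem applies. ∎

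**The construction.** Given $u\ne v$, draw a uniform label in $\{0,1\}$ and form an image from three parts:

- a *marker* of $e$ pairs, all $(a,b)$ for label 0 and all $(b,a)$ for label 1;
- a *payload* of $N$ pairs, all $(u,v)$ for label 0 and all $(v,u)$ for label 1;
- $m$ independent strings of $l$ bits, each uniform among the strings whose parity is the label.

Lemma 1 applies. The group is generated by flipping two bits of one string, and by simultaneously flipping the marker, the payload and one bit of each string.

By symmetry, the least cost with the wrong label minus the least cost with the true label is distributed as

$$S_{\rm mark}+S_{\rm pay}+\Sigma_V.\tag{A-8}$$

The three terms are independent, $|S_{\rm mark}|\le2e\Lambda\delta$, and $\mathbb ES_{\rm pay}=N\gamma(u,v)$. When (A-8) is negative, OT outputs the wrong label and incurs squared error at least $2N|u-v|^2$.

A posterior sample has the wrong label with probability at most twice the Bayes error. Since $K_a\ne K_b$, the marker alone makes this probability smaller than any prescribed $\eta'$ once $e$ is large. This choice of $e$ does not depend on $u,v,N,l,m$. With $n_0=2e+2lm$,

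$$O_\lambda(q)\le2\eta'N|u-v|^2+n_0\delta^2.\tag{A-9}$$

**Proof of Theorem 3.** If $K_u=K_v$, then $S_{\rm pay}$ is symmetric. The convergence of distribution functions in Lemma 2 is uniform. So, for fixed $e$ and large $V$, (A-8) is negative with probability at least $\frac12-\eta'$, uniformly in $N$. Since $n=2N+n_0$, it suffices to choose $\eta'$ small and then $e$, $V$ and $N$ large, in that order. ∎

### B.5 Proof of Necessity in Theorem 1

Suppose (1) holds for some $\lambda$ and $A\ge1$.

**Step 1: cycles of length two.** Use the construction above with $\eta'=1/(32A)$. There is $H$, depending only on $\Lambda\delta$, such that

$$\mathbb P(S_{\rm pay}\le\mathbb ES_{\rm pay}+H)\ge\tfrac14.$$

This follows from Berry–Esseen when the variance is large, and from Chebyshev's inequality otherwise. Fix $V$ with $\mathbb P(\Sigma_V<-2e\Lambda\delta-H-1)\ge\frac14$. This fixes $n_0$ independently of $u,v,N$.

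If $N\gamma(u,v)\le1$, then (A-8) is negative with probability at least $1/16$, so $R\ge N|u-v|^2/8$. By (1) and (A-9),

$$N|u-v|^2\le E_0:=16An_0\delta^2.$$

The choice $N=\lfloor E_0/|u-v|^2\rfloor+1$ violates this conclusion. Therefore

$$\gamma(u,v)>\frac1N\ge\frac{|u-v|^2}{E_0+\delta^2}.$$

By (A-6), $\mathrm{TV}(K_u,K_v)\ge c_5|u-v|$ for a constant $c_5>0$. Define the affinity

$$b_\lambda(u,v)=1-\lambda+\lambda\int\sqrt{k(x|u)k(x|v)}\,dx.$$

The integral is at most $1-\mathrm{TV}^2/2$, so $b_\lambda(u,v)\le e^{-c_6|u-v|^2}$ with $c_6=\lambda c_5^2/2$.

If $q$ is uniform on $M$ images, the oracle returns a wrong image with probability at most

$$M\max_{y\ne y'}\prod_ib_\lambda(y_i,y'_i).\tag{A-10}$$

Indeed, if $f_y$ is the density of $U$ given $y$, that probability equals $M^{-1}\sum_{y\ne y'}\int f_yf_{y'}/\sum_zf_z$. Each integrand is at most $\sqrt{f_yf_{y'}}$.

**Step 2: all cycles.** Fix a non-constant cycle $(y_j)_{j\in\mathbb Z_N}$. Let $\phi(h)$ be the average over $j$ of $|y_{j+h}-y_j|^2$. The triangle inequality gives $\phi(h)+\phi(h+1)\ge\phi(1)/2$. Suppose the cycle violates (2) for some $\alpha>0$. We bound $\alpha$ from below independently of the cycle.

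Index pixels by pairs $(j,\omega)$, where $j\in\mathbb Z_N$ and $\omega\in\{0,1\}^{2N}$ has exactly $N$ ones. Repeat every index equally often, obtaining $n_1$ pixels, and put $E=n_1\phi(1)$. For $t\in\mathbb Z_{2N}$, let image $t$ have the value $y_{j+\omega_1+\dots+\omega_t}$ at $(j,\omega)$. Append $2N$ blocks of $e$ pixels. Image $t$ equals $b'$ on block $t$ and $a'$ on the other blocks.

The map $(j,\omega)\mapsto(j+\omega_1,(\omega_2,\dots,\omega_{2N},\omega_1))$, together with a rotation of the blocks, permutes the images cyclically. So Lemma 1 applies.

Distinct images are at squared distance at least $E/8$. To see this, compare images $0$ and $t$ with $0<t<2N$. At least half of the $\omega$ satisfy $\omega_1\ne\omega_{2N}$. Swapping these two entries pairs up those $\omega$ and changes $h=\omega_1+\dots+\omega_t$ by one. The average of $\phi(h)$ over each such pair is at least $\phi(1)/4$. Thus (A-10) gives

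$$O_\lambda(q)\le2Nn\delta^2e^{-c_6E/8}.$$

Given image 0, consider the cost of image 1 minus the cost of image 0. The first $n_1$ pixels contribute mean at most $\alpha E/2$ and variance at most $\Lambda^2E/2$. For large $E$, their contribution is below $\alpha E$ with probability at least $1/2$. The appended blocks contribute $e$ independent copies of $G$.

Fix $\zeta>0$ with $\beta:=\mathbb P(G\le-\zeta)\in(0,1)$, and take $e=\lceil\alpha E/\zeta\rceil$. The total is then negative with probability at least $\beta^e/2$. By symmetry, $R\ge E\beta^e/16$.

Let the number of repetitions tend to infinity. Since $n=O(E)$, inequality (1) forces

$$\alpha\ge\frac{c_6\zeta}{8\log(1/\beta)}.$$

Hence (2) holds for every smaller $\alpha$. This completes part (a).

**Step 3: efficiency one forces (3).** Fix $y\in\mathcal Y$. Consider the four-pixel images $z=(a',b',a',y)$ and $z'=(b',a',y,a')$, and let $q$ be uniform on their $m$-fold repetitions. Lemma 1 applies. Put

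$$G'=c(X,z')-c(X,z),\qquad\psi(t)=\mathbb E_{X\sim K_z}e^{-tG'}.$$

Swapping pixels within each pair exchanges $K_z$ with $K_{z'}$ and negates $G'$. Since $G'$ is not almost surely zero and these laws are equivalent, it takes both signs. So $\psi$ attains its minimum on $[0,\infty)$ at some $t_y$.

By Cramér's theorem, OT errs with probability at least $\psi(t_y)^me^{-o(m)}$. Compare this with (A-10), and let an attainable $\lambda$ tend to one. We obtain

$$\psi(t_y)\le\int\sqrt{k(x|z)k(x|z')}\,dx.$$

On the other hand, symmetry and the inequality of arithmetic and geometric means give

$$\psi(t)=\frac12\int\big[k(x|z)e^{-tG'}+k(x|z')e^{tG'}\big]dx\ge\int\sqrt{k(x|z)k(x|z')}\,dx.$$

Equality must hold at $t_y$, so $2t_yG'=\log[k(x|z)/k(x|z')]$ a.e. Both sides are sums of functions of separate coordinates. They therefore agree in each coordinate up to a constant.

The first coordinate determines $t_y=t$ independently of $y$, because $g$ is not constant. The third gives

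$$2t\,[c(x,y)-c(x,a')]=\log\frac{k(x|a')}{k(x|y)}+\mathrm{const}(y)\quad\text{for a.e. }x.$$

Here $t>0$, since otherwise all $K_y$ would coincide. Lipschitz continuity in $y$ and separability of $\mathcal Y$ allow a common null set. This is (3). ∎

### B.6 Proof of Theorem 4

**(ii) implies (i).** Write $\mu_n=\mu^{\otimes n}$. For laws with finite second moments, let $\mathrm{MC}(\mu',\nu)$ be the maximal expected inner product over their couplings. Put $|\nu|^2=\int|v|^2d\nu$. We first show that

$$\mathrm{MC}(\mu',\nu)-\mathrm{MC}(\mu_n,\nu)\le\sigma|\nu|\sqrt{2\,\mathrm{KL}(\mu'\|\mu_n)}.\tag{A-11}$$

Choose points $v_1,v_2,\dots$ whose empirical laws converge to $\nu$ in $W_2$. Let $f_m(x_1,\dots,x_m)$ be the maximum over permutations $\pi$ of $\sum_i\langle x_i,v_{\pi(i)}\rangle$. This function is convex, with squared Lipschitz constant at most $m(|\nu|^2+o(1))$. Under $\mu'^{\otimes m}$ and under $\mu_n^{\otimes m}$, the variable $f_m/m$ converges in probability to the corresponding value of MC.

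Let $t>0$ be smaller than the left side of (A-11). Consider the event that $f_m$ exceeds its $\mu_n^{\otimes m}$-median by more than $mt$. Its $\mu'^{\otimes m}$-probability tends to one. By (ii), its $\mu_n^{\otimes m}$-probability is at most $\exp(-mt^2/(2\sigma^2|\nu|^2)+o(m))$. Data processing for this event gives $\mathrm{KL}(\mu'\|\mu_n)\ge t^2/(2\sigma^2|\nu|^2)$, which proves (A-11).

Now let $\tilde Y$ be a posterior sample given $\hat Y+sZ$. As in B.1, $I(\xi;\tilde Y|Y)\le R/(2s^2)$. Conditionally on $(Y,\tilde Y)$, choose $\tilde\xi\sim\mu_n$ maximally correlated with $\hat Y-Y$. Then $\tilde Y+\tilde\xi\sim p$. Optimality gives $\mathbb E\langle\tilde Y+\tilde\xi,\hat Y\rangle\le\mathbb E\langle Y+\xi,\hat Y\rangle$. Both noises are centred and independent of $Y$, so

$$\frac{R-O_s^G(q)}2\le\mathbb E\langle\xi-\tilde\xi,\hat Y-Y\rangle\le\sigma\sqrt{2R\,I(\xi;\tilde Y|Y)}\le\frac\sigma sR.$$

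The middle step is (A-11), applied conditionally, followed by Cauchy–Schwarz. Take $s=4\sigma$.

**(i) implies (ii).** Fix $f$ and $t$ with $P:=\mathbb P(f>\operatorname{med}f+t)>0$. Put

$$M=1+\lceil1/P\rceil\le2/P,\qquad\beta=\frac1{40A},\qquad h^2=4s^2\log\frac{2M}\beta.$$

Use $M$ blocks, each a copy of $\mathbb R^d\times\mathbb R^{dn}$. On one block define the convex function

$$F(x^0,x^1)=h\,x^0_1+h\sqrt\beta\,f(x^1).$$

Call $x^0_1$ the marker coordinate. Let $J$ maximize $F(\xi_j)$ over the blocks, with ties broken uniformly. Let $V$ equal a measurably chosen subgradient of $F$ at $\xi_J$ on block $J$, and zero elsewhere. Take $q$ to be the law of $V$, and draw $Y\sim q$ independently of $\xi$ and $V$. Write $j$ and $\hat\jmath$ for the nonzero blocks of $Y$ and $\hat Y$.

Under Gaussian noise, estimate $Y$ by placing $h$ at the largest observed marker and zero elsewhere. This has risk at most $\beta h^2+2h^2Me^{-h^2/4s^2}=2\beta h^2$. Hence $O_s^G(q)\le4\beta h^2$. Since $R\ge2h^2\,\mathbb P(\hat\jmath\ne j)$, condition (i) gives $\mathbb P(\hat\jmath\ne j)\le0.05$.

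Compare the optimal plan with the plan $(X,V)$:

$$\mathbb E\langle\xi,V-\hat Y\rangle\le\mathbb E\langle Y,\hat Y\rangle-|\mathbb EY|^2\le2h^2.$$

Apply Fenchel's inequality for $F$ to the nonzero blocks of $V$ and $\hat Y$. It is an equality for $V$. The conjugate terms are integrable and have equal expectations, because both images have law $q$. Thus

$$\mathbb E[F(\xi_J)-F(\xi_{\hat\jmath})]\le2h^2.$$

Consider the following three events:

- $f(\xi_j^1)\le\operatorname{med}f$;
- some other block has $f>\operatorname{med}f+t$;
- the first such block has marker noise at least that of block $j$.

They occur together with probability at least $\frac12(1-e^{-1})\frac12>0.15$, and then $F(\xi_J)-F(\xi_j)>h\sqrt\beta\,t$. Intersecting with $\{\hat\jmath=j\}$ gives $0.1\,h\sqrt\beta\,t\le2h^2$. Therefore

$$t^2\le64000\,As^2\log(160A/P).$$

This is (ii) with $A'=160A$ and $\sigma=180\,s\sqrt A$. ∎
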